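# Strong Consistency of the Lyapunov Exponents of Markov Jump Linear Systems Identified by Switched Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched least squares recovers the matrices of a stable Markov jump linear system (MJS) from one trajectory. We ask whether the identified model also recovers the Lyapunov exponents, which govern almost sure stability. No rate of convergence for the parameters can settle this, because the exponents may be discontinuous when a mode is singular. For i.i.d. noise with a density, we prove that the top exponent of the identified model converges almost surely to the true one whenever the parameters converge, with no rank, irreducibility or stability assumption on the matrices. For systems that are stable in the average sense, all the exponents converge. The main tool is a deterministic result: the exponents are continuous at a singular system along perturbations whose smallest singular value is at least a power of their size. We show that this polynomial condition is sharp.

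## I. Introduction

Markov jump linear systems describe plants whose dynamics change abruptly, such as control loops with packet losses or component failures [1]. A mode that resets or disconnects part of the state has a singular matrix. Two notions of stability are standard. Mean square stability is decided by a spectral radius, which is continuous in the model. Almost sure exponential stability is decided by the sign of the top Lyapunov exponent.

Sayedana, Afshari, Caines and Mahajan [2] established strong consistency of switched least squares for systems that are stable in the average sense. Sattar et al. [3] gave finite-sample guarantees under mean square stability. By continuity, a consistent estimate has the correct mean square stability margin in the limit. Does it also have the correct almost sure stability margin?

Results on the continuity of Lyapunov exponents fall into three groups.

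(i) For invertible matrices, continuity was proved by Avila, Eskin and Viana [4] for i.i.d. switching, and by Malheiro and Viana [5] for Markov switching in dimension two. Moduli of continuity appear in [6]–[8].

(ii) For singular matrices, continuity is known within families of constant rank [9], and under moment, gap and quasi-irreducibility conditions [10].

(iii) When singular and invertible modes coexist, continuity fails [4, Sec. 1]. Duarte, Durães, Graxinha and Klein [11] showed that every such planar system with nonnegative determinants and no dominated splitting is a limit of systems with top exponent $-\infty$.

These results do not answer our question. The least squares estimate of a singular matrix has full rank, and it may converge to a point of discontinuity. Its error is the same at every visit to a mode, so results on independent perturbations at each step [12] do not apply either. We know of no earlier result on the exponents of the identified model at such points.

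### A. Contributions

- We show that strong consistency of switched least squares always carries over to the top exponent, with the transition matrix also estimated.
- We show that all exponents converge for systems that are stable in the average sense, mean square stable or almost surely exponentially stable, and for a class of irreducible systems that may be explosive.
- We prove that the exponents are continuous at every singular system within polynomial approach regions, and that no superpolynomial region has this property.

The proofs adapt several known ideas: subharmonicity in the parameters [13], comparison with a nearby reducible system [6], the avalanche principle [14], the slow invariant subspace [15], and the determinant argument for least squares [16]. They do not use the continuity theorems above.

### B. Organization

Sec. II states the model and the results, and Sec. III proves them. Sec. IV gives an example and discusses sharpness. Sec. V concludes. Three proofs are deferred to the appendices.

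### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_q(A)$ for the $q$-th largest singular value, and $\wedge^q A$ for the $q$-th exterior power. For a tuple $B$ of matrices, $\|B\|$ is the largest norm and $\sigma(B)$ the smallest singular value among its members. We set $L(B)=1+\log^+(1/\sigma(B))$. The constants $c,C>0$ may change from line to line.

## II. System model and problem formulation

Consider the system
$$x_{t+1}=A_{s_t}x_t+w_t,\qquad t\ge0,\tag{1}$$
where $x_0\in\mathbb R^n$ is fixed. The mode $s_t\in\{1,\dots,k\}$ is an irreducible aperiodic Markov chain with transition matrix $P$ and any initial law. The matrices $\theta=(A_1,\dots,A_k)$ are arbitrary.

**Assumption 1.** The noise is i.i.d. and independent of the chain. It has zero mean, a Lebesgue density, and a finite moment of some order $\alpha>2$.

**Definition 1.** The Lyapunov exponents are the deterministic almost sure limits
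$$\gamma_q(\theta,P)=\lim_{t\to\infty}\frac1t\log\sigma_q(A_{s_{t-1}}\cdots A_{s_0})\in[-\infty,\infty),\qquad 1\le q\le n.$$
They exist by the subadditive ergodic theorem. We write $\gamma=\gamma_1$.

### A. Switched least squares and the identified model

Both $x_t$ and $s_t$ are observed. Let $\mathcal T_{i,T}=\{t<T:s_t=i\}$ and
$$X_{i,T}=\sum_{t\in\mathcal T_{i,T}}x_tx_t^\top,\qquad Y_{i,T}=\sum_{t\in\mathcal T_{i,T}}x_{t+1}x_t^\top,\qquad \hat A_{i,T}=Y_{i,T}X_{i,T}^{-1}.$$
Let $\hat\theta_T=(\hat A_{1,T},\dots,\hat A_{k,T})$, and let $\hat P_T$ be the matrix of empirical transition frequencies. Both are defined for all large $T$ (see Lemma 5). Put
$$\hat\gamma_{q,T}=\gamma_q(\hat\theta_T,\hat P_T),\qquad M_T=T+\max_{t\le T}\|x_t\|.$$

### B. The main results

We begin with a data-dependent criterion. Limits are taken in $[-\infty,\infty)$.

**Theorem 1.** *Under Assumption 1, the following holds almost surely. If $T\to\infty$ along a sequence on which $\|\hat\theta_T-\theta\|\le M_T^{-c}$ for some fixed $c>0$, then $\hat\gamma_{q,T}\to\gamma_q(\theta,P)$ along that sequence, for every $q$.*

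**Corollary 1.** *Under Assumption 1, $\hat\gamma_{q,T}\to\gamma_q(\theta,P)$ a.s. for every $q$ in each of the following cases.*

*(a) The state grows at most polynomially, a.s. This includes stability in the average sense, that is, $\sum_{t\le T}\|x_t\|^2=\mathcal O(T)$ a.s. It also includes every system with $\gamma(\theta,P)<0$, and hence every mean square stable system.*

*(b) All entries of $P$ are positive, and $A_1,\dots,A_k$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.*

For the top exponent, consistency of the parameters is enough.

**Theorem 2.** *Under Assumption 1, for every $\theta$ and $P$,*
$$\hat\gamma_{1,T}\to\gamma(\theta,P)\quad\text{a.s. on the event }\{\hat\theta_T\to\theta\}.$$
*This event has probability one when $\gamma(\theta,P)\le0$.*

**Remark 1.** Theorem 2 is stated on an event because least squares itself can be inconsistent for explosive systems, even with one mode [17]. On that event, if $\gamma(\theta,P)\neq0$, the identified model eventually gives the correct verdict on almost sure exponential stability.

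These results have a deterministic counterpart.

**Theorem 3.** *Let $\theta^m\to\theta$, and suppose that for some $a<\infty$,*
$$\sigma(\theta^m)\ge\|\theta^m-\theta\|^a.\tag{2}$$
*Then $\gamma_q(\theta^m,P)\to\gamma_q(\theta,P)$ for every $q$.*

**Remark 2.** Our interest is in singular $\theta$, since otherwise (2) holds for all large $m$. Proposition 3 shows that the power in (2) cannot be replaced by any nondecreasing function that vanishes faster than every power.

## III. Proofs of the main results

### A. Preliminary results

Call $(i,j)$ an *edge* if $P_{ij}>0$. Let $\mathcal P$ be the set of transition matrices with the same edges as $P$. For $Q\in\mathcal P$, let $\mathbb P_Q$ be the law of the stationary chain. Almost sure statements under $\mathbb P_P$ hold for every initial law.

A *system* of dimension $d$ assigns a complex $d\times d$ matrix $B_{ij}$ to each edge. The tuple $\theta$ is the system $B_{ij}=A_i$. For a path $u$ of length $|u|\ge0$, let $B_u$ be the product along $u$, with later edges on the left. Let $\Phi^B_{t,\tau}$ be the product along $(s_\tau,\dots,s_t)$, and let $\Phi^B_t=\Phi^B_{t,0}$. We have
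$$\gamma(B,Q)=\inf_N\frac1N\mathbb E_Q\log\|\Phi_N^B\|,\qquad \gamma(\wedge^qB,Q)=\sum_{j\le q}\gamma_j(B,Q).\tag{3}$$

**Lemma 1.** *Let $g>\gamma(B^\infty,P)$. There are $r_0,c>0$ such that, for all $Q\in\mathcal P$ with $\|Q-P\|\le r_0$ and all $N\ge2$, with $\mathbb P_Q$-probability at least $1-N^{-2}$,*
$$\|\Phi^B_{t,\tau}\|\le N^ce^{(t-\tau)g}\quad\text{for all }0\le\tau\le t\le N\text{ and all }\|B-B^\infty\|\le r_0.$$
*In particular, $\gamma$ is jointly upper semicontinuous.*

*Proof.* Choose $h$ and $\eta>0$ with $\mathbb E_P\log\|\Phi_h^{B^\infty}\|<h(g-2\eta)$. For paths of length $h$, let
$$f(u)=\log\Big(r+\sup_{\|B-B^\infty\|\le r}\|B_u\|\Big).$$
For small $r$, monotone convergence gives $\mathbb E_Pf<h(g-2\eta)$. The same bound then holds for $Q$ near $P$.

By Hoeffding's inequality for finite Markov chains [18], the sum of $f$ over $l$ consecutive blocks exceeds $lh(g-\eta)$ with probability at most $Ce^{-cl}$, uniformly for $Q$ near $P$. A union bound handles all intervals longer than a large multiple of $\log N$. The factor $N^c$ covers shorter intervals and incomplete blocks. ∎

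A family of subspaces $V=(V_i)$ is *invariant* if $B_{ij}V_i\subseteq V_j$ on every edge. The restriction $B^1$ and the quotient $B^2$ are again systems, padded with zeros if the $V_i$ have different dimensions. Multiplying block triangular matrices gives
$$\|\Phi_N^B\|\le\|\Phi_N^{B^1}\|+\|\Phi_N^{B^2}\|+\|B\|\sum_{t<N}\|\Phi^{B^1}_{N,t+1}\|\,\|\Phi_t^{B^2}\|.\tag{4}$$
With Lemma 1, this implies
$$\gamma(B,Q)=\max\{\gamma(B^1,Q),\gamma(B^2,Q)\}.\tag{5}$$

A vector $v$ at mode $i$ *generates* the invariant family $V_j=\operatorname{span}\{B_uv:u\text{ from }i\text{ to }j\}$. Paths of length at most $\ell=kd$ suffice, because the total dimension of the spans increases with the permitted length until it stabilizes.

We also use Łojasiewicz's inequality [19, Cor. 2.6.7]. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\beta$ for some $C,\beta>0$.

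### B. A sufficient condition for convergence of the exponents

**Proposition 1.** *Let $B^m\to B^\infty$, let $Q^m\to P$ in $\mathcal P$, and let $g=\gamma(B^\infty,P)$ be finite. Suppose there are systems $\tilde B^m$ and integers $R_m\to\infty$ such that:*

- **(S1)** $\|B^m-\tilde B^m\|=\mathcal O(e^{-R_m})$.
- **(S2)** $L(B^m)=\mathcal O(R_m)$.
- **(S3)** *For every integer $K\ge1$ and every $\delta>0$,*
$$\mathbb P_{Q^m}\big(\|\Phi^{\tilde B^m}_{KR_m}\|\ge e^{KR_m(g-\delta)}\big)\to1.$$

*Then $\gamma(B^m,Q^m)\to g$.*

Multiplying all matrices by $e^{-g}$ reduces the proposition to $g=0$. For Lemmas 2–4 we assume only that $B^m\to B^\infty$, $Q^m\to P$ and $\gamma(B^\infty,P)\le0$. By Lemma 1 and a diagonal argument, for any $N_m\to\infty$,
$$\max_{\tau\le t\le N_m}\|\Phi_{t,\tau}^{B^m}\|\le e^{o(N_m)}\quad\text{with probability tending to one}.\tag{6}$$

**Definition 2.** The sequence $B^m$ *persists on horizons* $N_m\to\infty$ if, for some $\varepsilon_m\to0$,
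$$\liminf_m\ \mathbb P_{Q^m}\big(\|\Phi^{B^m}_{N_m}\|\ge e^{-\varepsilon_mN_m}\big)>0.$$

We first show that $B^m$ persists on horizons much longer than $R_m$. We then show that persistence on any horizon much longer than $L(B^m)$ determines the exponent. We often omit the index $m$.

**Lemma 2.** *If (S1) and (S3) hold with $g=0$, then $B^m$ persists on some horizons $N_m$ with $R_m=o(N_m)$.*

*Proof.* Fix $K$ and $0<\delta<1/(4K+1)$, and let $N=KR$. Write $\tilde B-B=\|\tilde B-B\|\Delta$ with $\|\Delta\|=1$. Define
$$F(z)=\Phi_N^{B+z\Delta},\qquad \mu(r)=\max_{|z|\le r}\|F(z)\|.$$
By Lemma 1, (S1) and (S3), there is a fixed $r_1>0$ such that, with probability tending to one,
$$\mu(r_1)\le e^{\delta N},\qquad \mu(r_1e^{-R/2})\ge e^{-\delta N}.$$
Since $F$ is a polynomial, Hadamard's three-circle theorem gives
$$-\delta N\le\frac1{2K}\log\mu(r_1e^{-N})+\delta N.$$
Thus $\mu(r_1e^{-N})\ge e^{-4K\delta N}$.

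By Schwarz's lemma, $\|F(z)-F(0)\|\le2e^{(\delta-1)N}$ for $|z|\le r_1e^{-N}$. Hence $\|\Phi_N^B\|=\|F(0)\|\ge\frac12e^{-4K\delta N}$ for large $m$. Take $\delta=1/(6K^2)$ and let $K\to\infty$ slowly with $m$. ∎

The following quantity measures irreducibility:
$$\kappa(B)=\min_{i,j}\ \min_{\|v\|=\|y\|=1}\ \max\{|y^*B_uv|:u\text{ from }i\text{ to }j,\ |u|\le\ell\}.$$

**Lemma 3.** *If $B^m$ persists on $N_m$ and $L(B^m)+\log^+(1/\kappa(B^m))=o(N_m)$, then $\gamma(B^m,Q^m)\to0$.*

*Proof.* By persistence and (6), there are a mode $j$ and a set $\mathcal G$ of paths of length $N$ from $j$ on which
$$\|\Phi_N\|\ge e^{-\varepsilon N},\qquad \max_t\|\Phi_{N,t}\|\le e^{\varepsilon N}.$$
Here $\varepsilon\to0$, and the probability of $\mathcal G$ given $s_0=j$ is bounded away from zero.

Fix a mode $i$ and a unit vector $v$. For a path in $\mathcal G$, take $y$ in the definition of $\kappa$ to be a top right singular vector of $\Phi_N$. This gives a path $u$ from $i$ to $j$ with $|u|\le\ell$ and $\|\Phi_NB_uv\|\ge\kappa e^{-\varepsilon N}$. The number of such paths $u$ is bounded, so one of them works on a fixed fraction of the probability of $\mathcal G$.

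With probability at least some $p>0$, independent of $m$, $i$ and $v$, the chain started at $i$ follows this $u$ and then one of these paths. On that event,
$$\|\Phi_tv\|\ge e^{-H}\quad\text{for all }t\le N,\qquad H=2\varepsilon N+\log^+(1/\kappa)+\ell L.$$
For $t\ge|u|$, this follows by dividing the final norm by the norm of the remaining product. For $t<|u|$, it holds because one step multiplies a norm by at least $e^{-L}$.

Stop at the first time that $\|\Phi_tv\|<e^{-H}$, or at time $N$ if that comes first. This stopping time $\nu$ satisfies
$$\mathbb E\nu\ge pN,\qquad \|\Phi_\nu v\|\ge e^{-H-L}.$$
Normalize the vector and repeat from the current mode. The strong law for bounded martingale differences gives $\liminf_J(\nu_1+\dots+\nu_J)/J\ge pN$ a.s. After $J$ rounds the norm is at least $e^{-J(H+L)}$. Therefore
$$\gamma(B^m,Q^m)\ge-\frac{H+L}{pN}\to0.$$
Upper semicontinuity gives the matching upper bound. ∎

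**Lemma 4.** *If $B^m$ persists on $N_m$ and $L(B^m)=o(N_m)$, then $\gamma(B^m,Q^m)\to0$.*

*Proof.* It suffices to prove the claim along a further subsequence of any given subsequence. We use induction on $d$. For $d=1$, we have $\kappa\ge e^{-\ell L}$, and Lemma 3 applies.

Let $d\ge2$. Let $\mathcal R$ be the set of systems having an invariant family whose members have a common dimension in $\{1,\dots,d-1\}$. This set is closed and semialgebraic.

If $\kappa(B)=0$, some unit vector generates a proper invariant family. If also $\sigma(B)>0$, its members have equal dimensions, so $B\in\mathcal R$. Łojasiewicz's inequality for $\kappa(B)$ and $\sigma(B)\operatorname{dist}(B,\mathcal R)$ therefore gives
$$\log^+\frac1{\kappa(B^m)}=\mathcal O\Big(L(B^m)+\log^+\frac1{\rho_m}\Big),\qquad \rho_m=\operatorname{dist}(B^m,\mathcal R).\tag{7}$$
If $\log^+(1/\rho_m)=o(N_m)$ along a subsequence, Lemma 3 applies. Otherwise we may assume $\rho_m\le e^{-cN_m}$. Let $\tilde B^m$ be a nearest point of $\mathcal R$. Then $\sigma(\tilde B^m)\ge\sigma(B^m)/2$ for large $m$.

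*Step 1: $\gamma(\tilde B^m,Q^m)\to0$.* By persistence and (6), $\min_{t\le N}\|\Phi^B_t\|\ge e^{-o(N)}$ with probability bounded away from zero. Choose even integers $N'=o(N)$ so large that this $o(N)$ term and $L(B)$ are both $o(N')$. Since
$$\|\Phi_{N'}^B-\Phi_{N'}^{\tilde B}\|\le e^{\mathcal O(N')-cN},$$
the sequence $\tilde B$ persists on $N'$.

A unitary change of basis at each mode makes $\tilde B$ block triangular, with diagonal blocks $\tilde B^1$ and $\tilde B^2$. Along a subsequence, the block sizes are constant and the unitary matrices converge. The blocks then converge to systems with nonpositive top exponents, so (6) holds for both.

With probability bounded away from zero, some term on the right of (4), applied to $\tilde B$ at time $N'$, is at least $e^{-o(N')}$. Treating $t\ge N'/2$ and $t<N'/2$ separately and using (6), we obtain
$$\max\big\{\|\Phi^{\tilde B^2}_{N'/2}\|,\ \|\Phi^{\tilde B^1}_{N',N'/2}\|\big\}\ge e^{-o(N')}.$$
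By stationarity, one block persists on $N'/2$ along a subsequence. Its smallest singular value is at least $\sigma(\tilde B)$. The induction hypothesis, (5) and upper semicontinuity complete the step.

*Step 2: return to $B^m$.* If $\rho_m=0$ infinitely often, we are done. Otherwise put $R_m=\lfloor\log(1/\rho_m)\rfloor\ge cN_m-1$, so that (S1) holds.

Fix $K$ and let $Z=(KR)^{-1}\log\|\Phi^{\tilde B}_{KR}\|$. This variable is bounded above, and $Z^+\to0$ in probability by (6). By (3) and Step 1, $\liminf\mathbb EZ\ge0$. Hence $\mathbb E|Z|\to0$, which gives (S3).

By Lemma 2, $B^m$ persists on horizons $N''$ with $R=o(N'')$. By (7), Lemma 3 applies on these horizons. ∎

*Proof of Proposition 1.* Combine Lemma 2, (S2) and Lemma 4. ∎

### C. Properties of the estimates

Almost surely, $\hat P_T\to P$, $\hat P_T\in\mathcal P$ for large $T$, and $\sum_{t\le T}\|w_t\|^2=\mathcal O(T)$. It follows from (1) that $\log M_T=\mathcal O(T)$.

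The next lemma shows that the noise keeps the estimate away from the singular matrices.

**Lemma 5.** *Almost surely, for all large $T$, every $X_{i,T}$ is invertible and $\sigma(\hat\theta_T)\ge M_T^{-7n}$.*

*Proof.* Condition on the modes. Choose visits $1\le t_1<\dots<t_n$ to mode $i$ that are at least three steps apart. Let $h_t$ be the $l$-th coordinate vector when $t\in\{t_l,t_l+1\}$, and zero otherwise. Put $\eta_t=h_{t+1}-A_{s_t}h_t$. The sequence $\eta$ is nonzero and has finite support.

Replacing $w$ by $w+\zeta\eta$ replaces $x$ by $x+\zeta h$. For large $T$, the matrix $Y_{i,T}$ becomes a quadratic polynomial in $\zeta$ with leading coefficient $I$. Its determinant is therefore monic of degree $2n$.

If $|\det Y_{i,T}|<T^{-4n}$, then $\zeta$ lies within $T^{-2}$ of a root. Such real $\zeta$ form a set of measure at most $4nT^{-2}$. By the Borel–Cantelli lemma, almost every $\zeta$ belongs to only finitely many of these sets. The noise variables on the support of $\eta$ have a joint density and are independent of the others. Fubini's theorem therefore gives $|\det Y_{i,T}|\ge T^{-4n}$ eventually, a.s.

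In particular, the regressors span $\mathbb R^n$. Since $\|X_{i,T}\|,\|Y_{i,T}\|\le M_T^3$,
$$\sigma_n(\hat A_{i,T})\ge\frac{|\det Y_{i,T}|}{\|Y_{i,T}\|^{n-1}\|X_{i,T}\|}\ge M_T^{-7n}.\qquad∎$$

**Lemma 6.** *There is $c>0$ such that, a.s., $\|\hat\theta_T-\theta\|^2=\mathcal O(\log(M_T)/T)$ along the times with $M_T\le e^{cT}$.*

*Proof.* Lai and Wei [16, Lemma 1] treat predictable regressors and martingale difference noise with bounded conditional moments of an order above two. For the regressors $x_t\mathbf 1\{s_t=i\}$, their result is
$$\|(\hat A_{i,T}-A_i)X_{i,T}^{1/2}\|^2=\mathcal O(1+\log^+\|X_{i,T}\|)\quad\text{a.s.}$$

Since the noise has a density, there is $\delta>0$ with $\mathbb P(|v^\top w_0-b|\le\delta)\le1/2$ for all unit $v$ and all real $b$. Condition on the modes and fix $v$. By Azuma's inequality, $|v^\top x_t|>\delta$ for at least a quarter of the $t\in\mathcal T_{i,T}$, except with probability $\mathcal O(e^{-c'T})$.

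For small $c$, this bound remains summable after a union bound over a net of the sphere of mesh $\delta e^{-cT}/2$. Thus, for large $T$ with $M_T\le e^{cT}$, the smallest eigenvalue of $X_{i,T}$ is at least $\delta^2|\mathcal T_{i,T}|/16$. This is of order $T$. ∎

The next two results are proved in Appendices A and B. The first handles the estimated transition matrix.

**Lemma 7.** *There is $D<\infty$, depending only on $P$, with the following property. Let $W$ be a fixed system with $g=\gamma(W,P)$ finite. Almost surely, whenever $R_m\to\infty$ are powers of two and $T_m\ge DR_m$, condition (S3) holds with $\tilde B^m=W$ and $Q^m=\hat P_{T_m}$.*

The second shows that a large state makes the estimate very accurate on a subsystem that carries the top exponent.

**Proposition 2.** *Suppose $\gamma(\theta,P)\ge0$. There are $a,c>0$ such that, a.s., for all large $T$ with $M_T>T^a$, there are a tuple $\theta'=(A_i')$ and a real invariant family $V$ of $\theta$ with the following properties:*

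1. *The restriction of $\theta$ to $V$ has top exponent $\gamma(\theta,P)$.*
2. *$A_i'=A_i$ on $V_i$ for every $i$.*
3. $\|\hat\theta_T-\theta'\|\le(1+\|\hat\theta_T-\theta\|)M_T^{-c}$.

### D. Proof of Theorem 1

We first show that $\gamma(\wedge^q\hat\theta_T,\hat P_T)\to\gamma(\wedge^q\theta,P)$. If the right side is $-\infty$, this follows from upper semicontinuity.

Otherwise, apply Proposition 1 with $B=\wedge^q\hat\theta_T$, $\tilde B=\wedge^q\theta$ and $Q=\hat P_T$, taking
$$R_T=\text{the largest power of two not exceeding }\min\{c\log M_T,\ T/D\}.\tag{8}$$
The hypothesis gives (S1). Since $\log M_T=\mathcal O(T)$, we have $\log M_T=\mathcal O(R_T)$, so Lemma 5 gives (S2). Lemma 7 gives (S3).

By (3), taking differences proves convergence of the finite exponents and of the first exponent equal to $-\infty$, if there is one. The remaining exponents tend to $-\infty$ because they are ordered. ∎

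### E. Proof of Corollary 1

Along the times with $M_T\le T^a$, Lemma 6 eventually gives
$$\|\hat\theta_T-\theta\|\le T^{-1/3}\le M_T^{-1/(3a)}.\tag{9}$$
Theorem 1 then proves (a). If $\gamma(\theta,P)<0$, polynomial growth follows from Lemma 1 with $g=0$ and the formula
$$x_t=\Phi^\theta_tx_0+\sum_{\tau<t}\Phi^\theta_{t,\tau+1}w_\tau.\tag{10}$$
Under mean square stability, $\mathbb E\|\Phi_t^\theta\|^2$ decays exponentially [1], so $\gamma(\theta,P)<0$ by Jensen's inequality.

For (b), we may assume $\gamma(\theta,P)\ge0$. Let $V$ be as in Proposition 2. The subspace $U=\sum_iA_iV_i$ is nonzero because the exponent on $V$ is finite. It lies in every $V_j$ because all entries of $P$ are positive. Hence $A_jU\subseteq U$ for every $j$, so $U=\mathbb R^n$ and $\theta'=\theta$.

It follows that $\|\hat\theta_T-\theta\|\le2M_T^{-c}$ at large times with $M_T>T^a$. Together with (9), this verifies the hypothesis of Theorem 1. ∎

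### F. Proof of Theorem 2

If $\gamma(\theta,P)\le0$, Lemma 1 and (10) give $\log M_T=o(T)$. Lemma 6 then gives $\hat\theta_T\to\theta$ a.s.

For the main claim, Corollary 1 lets us assume $\gamma(\theta,P)\ge0$. Take $a$ from Proposition 2. The times with $M_T\le T^a$ are covered by (9) and Theorem 1.

At the other times, take $\theta'$ and $V$ from Proposition 2. On the event $\hat\theta_T\to\theta$, conditions (S1) and (S2) hold for $B=\hat\theta_T$ and $\tilde B=\theta'$, with $R_T$ as in (8). It remains to verify (S3), although $\theta'$ depends on the data.

Work over $\mathbb C$. By the Jordan–Hölder theorem, the irreducible subquotients of $\theta$ belong to a fixed finite list, up to changes of basis. By (5), the restriction to $V$ has an irreducible subquotient $W$ with $\gamma(W,P)=\gamma(\theta,P)$. Splitting the times into finitely many classes, we may assume that $W$ is fixed.

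The edge maps of $W$ and the projections onto its mode spaces act irreducibly on the direct sum of these spaces. By Burnside's theorem, they generate all endomorphisms of that sum. Thus finitely many products $W_{u'}$, with $u'$ from $j$ to $i$, span all linear maps from the space at $j$ to the space at $i$. For every path $u$ from $i$ to $j$, it follows that
$$\|W_u\|\le C\max_{u'}|\operatorname{Tr}(W_{u'}W_u)|\overset{(a)}{\le}Cn\max_{u'}\|\theta'_{u'}\theta'_u\|\overset{(b)}{\le}C'\|\theta'_u\|.$$
Here (a) holds because $W$ is also a subquotient of $\theta'$, so the eigenvalues of $W_{u'}W_u$ are eigenvalues of $\theta'_{u'}\theta'_u$. Step (b) uses the boundedness of $\theta'$.

Lemma 7 gives (S3) for $W$, and this inequality transfers it to $\theta'$. Proposition 1 completes the proof. ∎

### G. Proof of Theorem 3

Discard the indices with $\theta^m=\theta$. When $\gamma(\wedge^q\theta,P)$ is finite, apply Proposition 1 with
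$$B^m=\wedge^q\theta^m,\qquad \tilde B^m=\wedge^q\theta,\qquad Q^m=P,\qquad R_m=\lfloor\log(1/\|\theta^m-\theta\|)\rfloor.$$
Condition (S1) is immediate, (2) gives (S2), and Definition 1 gives (S3). Conclude as in Sec. III-D. ∎

## IV. Discussion on singular modes

### A. Accuracy of the parameters is not sufficient

**Example 1.** The following system is a rescaling of the example in [4, Sec. 1]. Let the two modes be i.i.d. and equally likely, and let $\theta_{\lambda,\omega}$ consist of
$$A_1=\lambda\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A_2=\lambda\begin{bmatrix}\cos\omega&-\sin\omega\\\sin\omega&\cos\omega\end{bmatrix},\qquad\lambda>0.$$
Splitting the product at the visits to mode 1 gives
$$\gamma(\theta_{\lambda,\omega},P)=\log\lambda+\sum_{l\ge0}2^{-l-2}\log|\cos l\omega|.\tag{11}$$
The sum is finite for almost every $\omega$. It is $-\infty$ whenever $\omega/\pi$ is a non-integer dyadic rational.

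Fix $\omega\notin\pi\mathbb Z$ for which the sum is finite. Consider an oracle that knows the system and reports it with $\omega/\pi$ rounded to $b_T$ binary digits, where $b_T\to\infty$. Its error can tend to zero as fast as we like. Yet its model has exponent $-\infty$ for all large $T$, even when $\lambda$ is so large that the true system explodes.

By Corollary 1(b), the top exponent of the switched least squares model converges almost surely to (11), for every $\lambda$.

### B. The polynomial condition is sharp

**Proposition 3.** *Let $\varphi>0$ be nondecreasing, with $\log\varphi(r)/\log r\to\infty$ as $r\to0$. There are a system $\theta$ as in Example 1 and a sequence $\theta^m\to\theta$ such that*
$$\sigma(\theta^m)\ge\varphi(\|\theta^m-\theta\|),\qquad\gamma(\theta,P)>-\infty,\qquad\gamma(\theta^m,P)\to-\infty.$$

The proof is in Appendix C. Thus invertibility of the estimates would not be enough for our argument, and the polynomial bound of Lemma 5 is the relevant property.

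## V. Conclusion and future directions

Whenever switched least squares recovers the matrices of an MJS, it also recovers the top Lyapunov exponent, including at points of discontinuity. For stable systems it recovers all the exponents. The reason is that the noise keeps the estimate polynomially far from the singular matrices.

Three questions remain open. We have not obtained a rate of convergence. We have not treated the lower exponents of general reducible systems with superpolynomial growth. Finally, Assumption 1 is stronger than the martingale difference assumption of [2], and we do not know whether the results hold for discrete noise.

## Appendix A: Proof of Lemma 7

Rescale so that $g=0$. Let $q$ be the multiplicity of the top exponent of $W$, and put $F=\wedge^qW$. Then $\gamma(F,P)=0$ and $\gamma(\wedge^2F,P)<0$, where $\wedge^2F=0$ if $F$ has dimension one. Since $\|\Phi^W\|^q\ge\|\Phi^F\|$, it suffices to prove (S3) for $F$. All products below are those of $F$.

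*Step 1: summability under $P$.* Fix a rational $\delta>0$. For $N$ a power of two, let
$$\mathcal E_N=\{\|\Phi_N\|<e^{-\delta N}\},\qquad b_N=\mathbb P_P(\mathcal E_N).$$
Almost surely, $\|\Phi_{3N,2N}\|\ge\|\Phi_{3N}\|/\|\Phi_{2N}\|\ge e^{-\delta N}$ for all large $N$. Thus only finitely many of the events $\{\|\Phi_{3N,2N}\|<e^{-\delta N}\}$ occur.

The modes up to time $3N/2$ determine all the earlier events. Given those modes, aperiodicity shows that the event with index $N$ has probability at least $b_N/2$ for large $N$. The conditional Borel–Cantelli lemma gives $\sum_Nb_N<\infty$.

*Step 2: the cases $K=1,2$.* We have
$$\sum_j\frac{Q_{ij}^2}{P_{ij}}=1+\sum_j\frac{(Q_{ij}-P_{ij})^2}{P_{ij}},$$
where the sums run over edges. The Cauchy–Schwarz inequality for the likelihood ratio therefore gives
$$\mathbb P_Q(\mathcal E_N)^2\le C_0b_N\exp(C_0N\|Q-P\|^2),\qquad Q\in\mathcal P.\tag{12}$$

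Consider the martingales
$$Z_T^{ij}=\sum_{t<T}\mathbf 1\{s_t=i\}\big(\mathbf 1\{s_{t+1}=j\}-P_{ij}\big).$$
Almost surely, $\|\hat P_T-P\|\le C_1\max_{i,j}|Z_T^{ij}|/T$ for large $T$. The constants $C_0$ and $C_1$ depend only on $P$. The maximal inequality for the supermartingales $\exp(\pm\varepsilon Z^{ij}_T-\varepsilon^2T/2)$ gives
$$\mathbb P\big(|Z_T^{ij}|\ge\varepsilon T\text{ for some }T\ge T_0\big)\le2e^{-\varepsilon^2T_0/2}.$$

If $b_N=0$, the right side of (12) vanishes. Otherwise take
$$\varepsilon^2=\frac{\log(1/b_N)}{2C_0C_1^2N},\qquad T_0=4C_0C_1^2N.$$
The probability above is then at most $2b_N$, which is summable. Hence, a.s., for all large $N$ and all $T\ge4C_0C_1^2N$,
$$\mathbb P_{\hat P_T}(\mathcal E_N)^2\le C_0b_N^{1/2}\to0.$$
With $D=8C_0C_1^2$, this proves (S3) for $K=2$. The case $K=1$ follows from (6).

*Step 3: from $K\ge2$ to $K+1$.* Put
$$G_1=\Phi_{(K-1)R},\qquad G_2=\Phi_{KR,(K-1)R},\qquad G_3=\Phi_{(K+1)R,KR}.$$
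Use Lemma 1, stationarity and the cases already proved. There is $c>0$ such that, for each $\delta>0$, with probability tending to one,
$$\max_j\|G_j\|\le e^{\delta R},\qquad\min\{\|G_2G_1\|,\|G_3G_2\|\}\ge e^{-\delta R},\qquad\|\wedge^2G_2\|\le e^{-cR}.$$
Then $\|G_2\|\ge e^{-2\delta R}$. A best rank-one approximation $G$ of $G_2$ therefore satisfies $\|G_2-G\|\le e^{(2\delta-c)R}$.

Because $G$ has rank one, $\|G_3GG_1\|=\|G_3G\|\,\|GG_1\|/\|G\|$. For $\delta<c/8$ and large $R$, it follows that
$$\|G_3G_2G_1\|\ge\tfrac14e^{-3\delta R}-e^{(4\delta-c)R}\ge e^{-4\delta R}.$$
Since $\delta$ can be arbitrarily small, (S3) holds for $K+1$. ∎

## Appendix B: Proof of Proposition 2

Write $M=M_T$, $\gamma=\gamma(\theta,P)$ and $\ell=kn$. Let $V^-$ be the sum of all real invariant families on which the top exponent is less than $\gamma$. It is a finite sum of such families, so its own exponent is less than $\gamma$. Every invariant family not contained in $V^-$ has exponent $\gamma$.

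Let $\Pi_i$ be the orthogonal projection onto $V_i^-$, and put $y_t=\|(I-\Pi_{s_t})x_t\|$. Fix $0<\varepsilon\le1/16$, whose value is specified in Step 3.

*Step 1: the state has a large component outside $V^-$.* We claim that there is $a\ge8$ such that, a.s., for large $T$ with $M>T^a$,
$$\max_{t\le T}y_t\ge M^{1-\varepsilon}.\tag{13}$$

Suppose $\gamma=0$. The vector $\Pi_{s_t}x_t$ follows the restriction of the system to $V^-$, with inputs of norm at most $\|\theta\|y_t+\|w_t\|$. Lemma 1 for that restriction, with $g=0$, gives $M\le T^C(1+\max_{t\le T}y_t)$ for a deterministic $C$. This implies (13) for large $a$.

Suppose $\gamma>0$. Lemma 1 and (10) give $M\le e^{\gamma T+o(T)}$. By (5), the quotient by $V^-$ has exponent $\gamma$. Thus $\Psi_T=(I-\Pi_{s_T})\Phi^\theta_{T,1}$ has norm $e^{\gamma T+o(T)}$.

Condition on everything except $w_0$. Then $y_T$ is the norm of $\Psi_Tw_0$ plus a fixed vector. Within any fixed ball, the values of $w_0$ with $y_T<T^{-2}\|\Psi_T\|$ have measure $\mathcal O(T^{-2})$. Since $w_0$ has a density, the Borel–Cantelli lemma gives $y_T\ge e^{\gamma T-o(T)}$ a.s. This proves (13).

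*Step 2: the error nearly vanishes on the family generated by one state.* Let $G_{j,t}=I+X_{j,t}$, and call the multiples of $\ell+1$ *trials*. For an integer $b$, a trial $t$ is *$b$-exposed* if some path $u$ from $s_t$ to a mode $j$, with $|u|\le\ell$, satisfies
$$\|G_{j,t}^{-1/2}\theta_ux_t\|>2^b.$$
Select the first such path in a fixed ordering. The trial *succeeds* if the chain then follows this path.

Given the past, success has probability at least a fixed $p>0$. By Azuma's inequality and the Borel–Cantelli lemma, the following holds a.s. for all large $b$. If there are at least $\lceil\sqrt b\rceil$ trials that are $b$-exposed, then at least $p\sqrt b/2$ of the first $\lceil\sqrt b\rceil$ of them succeed.

Take $b=\lfloor\frac12\log_2M\rfloor$. At a successful trial $t\le T-\ell-1$, we have $x_{t+|u|}=\theta_ux_t+\mathcal O(T)$, where $T\le M^{1/8}$. Therefore
$$\det G_{j,t+\ell+1}\ge\big(1+\|G_{j,t}^{-1/2}x_{t+|u|}\|^2\big)\det G_{j,t}\ge\frac M{16}\det G_{j,t}.$$
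Since $\prod_j\det G_{j,T}\le M^{4kn}$, there are at most $5kn$ such successes. For large $T$, fewer than $\lceil\sqrt b\rceil$ trials up to $T-\ell-1$ can therefore be $b$-exposed.

Let $t^*$ attain the maximum in (13). Invariance of $V^-$ gives $y_{t+1}+T\le C(y_t+T)$ for $t<T$, so $t^*\ge c\log M$. Hence there is a trial $\tau\le t^*-\ell-1$ that is not $b$-exposed and satisfies $t^*-\tau=\mathcal O(\sqrt{\log M})$. The same recursion gives $y_\tau\ge M^{1-2\varepsilon}$.

Let $E=\hat\theta_T-\theta$. The values $E_jx_t$, $t\in\mathcal T_{j,T}$, are the least squares projection of the noise onto the regressors. Thus
$$\|E_jG_{j,\tau}^{1/2}\|^2\le\|E\|^2+\sum_{t<T}\|w_t\|^2\le(1+\|E\|)^2T^2.$$
Put $\bar E=E/(1+\|E\|)$ and $v=x_\tau/\|x_\tau\|$. For every path $u$ from $s_\tau$ to $j$ with $|u|\le\ell$, we obtain
$$\|\bar E_j\theta_uv\|\le\frac{TM^{1/2}}{M^{1-2\varepsilon}}\le M^{-1/4},\qquad\operatorname{dist}(v,V^-_{s_\tau})\ge M^{-2\varepsilon}.\tag{14}$$

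*Step 3: passage to an exact subsystem.* For each starting mode, let $f(\bar E,v)$ be the maximum of $\|\bar E_j\theta_uv\|$ over these paths. Consider $f$ on the compact set $\|\bar E\|\le1$, $\|v\|=1$. By Łojasiewicz's inequality, the distance to its zero set is at most $Cf^\beta$. Here $C$ and $\beta\in(0,1]$ depend only on $\theta$ and the edges. Choose $\varepsilon=\beta/16$.

By (14), $f$ has a zero $(\bar E',v')$ within $CM^{-\beta/4}$ of $(\bar E,v)$. For large $T$, this distance is less than $M^{-2\varepsilon}$, so $v'\notin V^-_{s_\tau}$. The family $V$ generated by $v'$ therefore has exponent $\gamma$. Moreover, $\bar E_j'$ vanishes on $V_j$, since paths of length at most $\ell$ span this family.

The tuple $\theta'=\theta+(1+\|E\|)\bar E'$ has the required properties, with $c=\beta/8$. ∎

## Appendix C: Proof of Proposition 3

Take $\lambda=1$. For positive integers $n_j$ with $n_{j+1}\ge3n_j$, define
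$$l_j=2^{n_j-1},\qquad\omega_j=\pi\sum_{i\le j}2^{-n_i},\qquad r_j=2\pi\,2^{-n_{j+1}},\qquad\varepsilon_j=2^{-l_j}n_{j+1}.$$
Let $\omega=\lim_j\omega_j$ and $\theta=\theta_{1,\omega}$. Then $|\omega-\omega_j|\le r_j$.

Choose $n_{j+1}=3n_j$, except at indices $j=j_m$, where $n_{j+1}=2^{l_j-m}$. Take each $j_m$ so large that this number is at least $3n_j$ and that $\log\varphi(r_j)/\log r_j\ge4^m$. Then $\varepsilon_{j_m}=2^{-m}$ and $\sum_j\varepsilon_j<\infty$.

For $0\le l<l_{j+1}$, the distance from $l\omega_{j+1}/\pi$ to $\frac12+\mathbb Z$ is at least $2^{-n_{j+1}}$. Also, $l|\omega-\omega_{j+1}|/\pi\le2^{-n_{j+1}-1}$. Hence $|\cos l\omega|\ge2^{-n_{j+1}}$. The terms of (11) with $l_j\le l<l_{j+1}$ therefore sum to at least $-\varepsilon_j$. This proves $\gamma(\theta,P)>-\infty$.

For $j=j_m$, let $\theta^m$ consist of $\operatorname{diag}(1,\varphi(r_j))$ and the rotation by $\omega_j$. For large $m$, we have $\|\theta^m-\theta\|\le r_j$, so
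$$\sigma(\theta^m)=\varphi(r_j)\ge\varphi(\|\theta^m-\theta\|).$$

The angle $l_j\omega_j$ is an odd multiple of $\pi/2$. The word consisting of mode 1, then $l_j$ copies of mode 2, then mode 1 therefore has a product of norm $\varphi(r_j)$. This word has frequency $2^{-l_j-2}$, and alternate occurrences are disjoint. Both matrices have norm one, so
$$\gamma(\theta^m,P)\le2^{-l_j-3}\log\varphi(r_j)\le-c\,4^m\varepsilon_{j_m}=-c\,2^m\to-\infty.\qquad∎$$
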